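\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eqd}{=_{\mathcal{D}}}
\newcommand{\eqG}{=_{G}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cl}{cl}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Exchangeability modulo a group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random sequence is {\em exchangeable modulo} a Polish group $G$ if every reordering preserves its law up to one random element of $G$, applied to all terms at once. Relational exchangeability is the case in which $G$ relabels vertices, and there de Finetti's theorem has to be corrected by blips. We prove that no correction is needed when $G$ has a complete left-invariant metric, in particular when $G$ is locally compact or abelian: a random element of $G$ makes the sequence exchangeable. For a closed group of permutations of a countable set, this holds for all sequences if and only if $G$ does not involve the infinite symmetric group. Both positive results extend to stochastically continuous processes under any Roelcke precompact Polish group of symmetries, and so cover exchangeable arrays and contractable and rotatable processes.
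\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Suppose that $X_1,X_2,\ldots$ are doubly infinite signals, recorded by a sample of sensors that share a clock, and that the origin of the clock is unknown. What we observe is the orbit of $\X=(X_1,X_2,\ldots)$ under a common time shift. If the sensors are listed in no particular order, then reordering them should not affect the law of this orbit. De Finetti's theorem does not apply directly, because the orbit is not a sequence. We would first have to set the clock so that the signals themselves become exchangeable. For stationary signals there is in general no measurable way to single out an origin, and it is not evident that a suitable one exists.

For a second example, let $X_i$ be the species of the $i$th animal in a sample, with names drawn from a countable set $V$ and observed up to a common permutation of $V$. Here a suitable naming need not exist. The outcome in which all species are different is unaffected by reordering, whereas an exchangeable sequence in a countable set repeats its values. Kingman's theorem \cite{Kingman} therefore adds dust to de Finetti's. Crane and Dempsey \cite{CD} let each $X_i$ be a finite relational structure on $V$, such as an edge, a hyperedge or a path. They show that the correction consists of {\em blips}, which are vertices that occur in just one term. Corrections of the same kind appear for ordered partitions \cite{Gnedin} and for vectors in Hilbert space observed up to rotation \cite{DS}.

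For a third example, let the population $V$ carry a known structure, such as a lattice, a tree or a linear order, with automorphism group $G$. Let each $X_i$ be a subset of $V$, possibly infinite, and observe the sequence up to a common automorphism. There is an obvious obstruction to de Finetti's theorem if $V$ contains disjoint nonempty sets $B_1,B_2,\ldots$ that $G$ permutes in every possible way. We call such a family a {\em blip system}. The rationals with their order have one, and a connected locally finite graph does not.

In each example a group $G$ acts on the sample space and only the orbit of the sample is observed. We ask for which groups every exchangeable orbit is the orbit of an exchangeable sequence. We prove that this is so for every Polish group with a complete left-invariant metric, whatever the continuous action, and that it fails for some action of every Polish group that has the infinite symmetric group $S_\infty$ as a quotient of a closed subgroup. For closed permutation groups we obtain a full answer: such a quotient, or equivalently a blip system, is the only obstruction.

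The positive results need only one property of the group of reorderings, namely Roelcke precompactness. They therefore apply as well to arrays and to other classical distributional symmetries \cite{Kallenberg}. The formal statements are Theorems \ref{thm:main} and \ref{thm:sharp}.

\section{Exchangeability Modulo a Group}\label{section:main}

We equip every Polish group with a compatible left-invariant metric $d\leq1$ and put $|g|:=d(g,1)$, so that $|g^{-1}|=|g|$ and $|gh|\leq|g|+|h|$. A sequence is {\em left-Cauchy} if it is Cauchy for $d$. The group is {\em cli} if every left-Cauchy sequence converges. Locally compact and abelian Polish groups are cli \cite{Becker}.

A Polish group $\Gamma$ is {\em Roelcke precompact} if for every neighborhood $U$ of $1$ there is a finite $F$ with $\Gamma=UFU$. Examples are the group $S_\infty$ of all permutations of $\Nb$, its finite powers, the order automorphisms of $\mathbb{Q}$, the orthogonal group of a separable Hilbert space, and the measure preserving transformations of $[0,1]$; see \cite{BT}. A Polish group {\em involves $S_\infty$} if some closed subgroup has a continuous homomorphism onto $S_\infty$.

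We enlarge probability spaces freely. In particular, if $\xi\eqd\xi'$ (equality in law) and $\eta'$ is defined jointly with $\xi'$, we may choose $\eta$ with $(\xi,\eta)\eqd(\xi',\eta')$. The descriptive set theory we use is in \cite{Kechris}.

\subsection{Processes modulo a group}

Let the Polish group $\Gamma$ act continuously on a separable metrizable index space $I$, and let the Polish group $G$ act continuously on a Polish space $S$. A {\em process} is a family $\X=(X_t)_{t\in I}$ of $S$-valued random variables that is continuous in probability. For $\gamma\in\Gamma$ and a random $g\in G$, which may depend on $\X$, put
\[(\gamma\X)_t:=X_{\gamma^{-1}t}\quad\text{and}\quad(g\X)_t:=gX_t.\]
These two operations commute. We fix a countable dense $I_0\subseteq I$ and regard $\X$ as a random element of the Polish space $S^{I_0}$, which determines each $X_t$ almost surely. We write $\X\eqG\Y$ if the laws of $\X$ and $\Y$ agree on all $G$-invariant Borel subsets of $S^{I_0}$.

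\begin{defn}\label{defn:invariant}
A process $\X$ is {\em $\Gamma$-invariant modulo $G$} if $\gamma\X\eqG\X$ for all $\gamma\in\Gamma$. It {\em lifts} if there is a random $g\in G$ such that $\gamma(g\X)\eqd g\X$ for all $\gamma\in\Gamma$. When $\Gamma=S_\infty$ and $I=\Nb$, the first property is called {\em exchangeability modulo $G$}.
\end{defn}

Relational exchangeability \cite{CD} is exchangeability modulo $G=\Sym(V)$, with $S$ a set of finite relational structures on $V$.

The next lemma is a tool of a familiar kind. It is due to Thorisson \cite{Thorisson} for locally compact groups, and related couplings are in \cite{Jaffe,PR,Tsirelson}.

\begin{lemma}\label{lemma:coupling}
Let $G$ act continuously on a Polish space $E$, and let $\xi,\xi'$ be random elements of $E$ whose laws agree on invariant Borel sets. Then $\xi'\eqd g\xi$ for some random $g\in G$.
\end{lemma}

\begin{proof}
We use the following duality theorem \cite{Kellerer,HS}. If $\mu,\mu'$ are Borel measures on $E$ of the same finite mass $c$ and $A\subseteq E^2$ is analytic, then the supremum of $\pi(A)$ over couplings $\pi$ of $\mu,\mu'$ equals the infimum of $\mu(B)+\mu'(B')$ over Borel sets with $A\subseteq(B\times E)\cup(E\times B')$.

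Let $A$ be the orbit relation and suppose that $\mu,\mu'$ agree on invariant Borel sets. For $B,B'$ as above, $G(E\setminus B)$ and $G(E\setminus B')$ are disjoint invariant analytic sets. An invariant Borel set $C$ separates them, so that $E\setminus B\subseteq C\subseteq B'$. Hence $\mu(B)+\mu'(B')\geq\mu(E\setminus C)+\mu'(C)=c$, and some coupling gives $A$ mass at least $c/2$. Subtract the marginals of its restriction to $A$. The remaining measures still agree on invariant sets, so we can repeat the argument. Summing gives a coupling carried by $A$, and the Jankov--von Neumann theorem selects $g$.
\end{proof}

Until Section \ref{section:theorem}, we fix a Roelcke precompact $\Gamma$ and a process $\X$, with law $\mu$, that is $\Gamma$-invariant modulo $G$.

For a countable set $T$, let $\mathcal{C}_T$ consist of the laws of pairs $(\Y,w)$ with $\Y\eqG\X$ and $w$ a random element of $T$. The group $\Gamma$ acts on $\mathcal{C}_T$ through the first coordinate. It preserves the pseudometric
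\[W(\nu,\nu'):=\inf\{\Eb|g|+\Pb(w\neq w'):\ (\Y,w)\sim\nu,\ (g\Y,w')\sim\nu'\}.\]
When $T$ is a single point we omit $w$ and write $\mathcal{C}$.

\begin{lemma}\label{lemma:continuity}
For every $\nu\in\mathcal{C}_T$, we have $W(\gamma\nu,\nu)\to0$ as $\gamma\to1$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:coupling}, each member of $\mathcal{C}_T$ is the law of some $(g\X,w)$, where $(g,w)$ is a Borel function of $\X$ and one independent uniform variable. Such pairs $(g,w)$ form a separable space under convergence in probability, so $W$ is separable. Hence countably many left translates of $A_\varepsilon:=\{\gamma:W(\gamma\nu,\nu)<\varepsilon\}$ cover $\Gamma$. Since $\gamma\mapsto\gamma\nu$ is weakly continuous, $A_\varepsilon$ is the projection of a Borel set of pairs consisting of $\gamma$ and a joint law. Thus $A_\varepsilon$ is analytic and nonmeager. By Pettis's theorem, $A_{2\varepsilon}\supseteq A_\varepsilon^{-1}A_\varepsilon$ is a neighborhood of $1$.
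\end{proof}

\subsection{A criterion for lifting}

Call $\X$ {\em tight modulo $G$} if every left-Cauchy sequence $(\alpha_n)$ in $\Gamma$ has a subsequence along which $\alpha_n\X\eqd g_n\X$ for a tight sequence of random elements $g_n\in G$. We show that this is equivalent to lifting, for every Polish $G$. We start with a standard factorization; compare \cite{BT}.

\begin{lemma}\label{lemma:factor}
Every sequence in $\Gamma$ has a subsequence of the form $\gamma_n=\alpha_n^{-1}\beta_n$ with $(\alpha_n)$ and $(\beta_n)$ left-Cauchy.
\end{lemma}

\begin{proof}
Let $U_n:=\{\gamma:|\gamma|<2^{-n}\}$. A diagonal argument gives a subsequence in which $\gamma_n$ and $\gamma_{n+1}$ lie in a common set $U_nf_nU_n$. Then $\gamma_{n+1}=u_n\gamma_nv_n$ with $|u_n|,|v_n|\leq2^{1-n}$. Put $\alpha_n:=u_1^{-1}\cdots u_{n-1}^{-1}$ and $\beta_n:=\gamma_1v_1\cdots v_{n-1}$.
\end{proof}

\begin{prop}\label{prop:criterion}
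The process $\X$ lifts if and only if it is tight modulo $G$.
\end{prop}

\begin{proof}
If $h\X$ is $\Gamma$-invariant, then $\gamma(h\X)=h'\X'$ for a copy $(h',\X')$ of $(h,\X)$. Thus $\gamma\X=h^{-1}h'\X'$, and the elements $h^{-1}h'$ are tight as $\gamma$ varies. For the converse, suppose that $\X$ is tight modulo $G$.

{\em Step 1: the weak closure $Z$ of $\Gamma\mu$ is a compact subset of $\mathcal{C}$, on which $\Gamma$ acts by homeomorphisms.}
Given $(\gamma_n)$, pass to a subsequence with $\gamma_n=\alpha_n^{-1}\beta_n$, $\alpha_n\X\eqd a_n\X$ and $\beta_n\X\eqd b_n\X$, where $(a_n)$ and $(b_n)$ are tight. The process $\X^n:=a_n\alpha_n^{-1}\X$ has law $\mu$, and $b_na_n^{-1}\X^n=\alpha_n^{-1}(b_n\X)$ has law $\gamma_n\mu$. Hence $\gamma_n\X\eqd g_n\X$ with $(g_n)$ tight.

Along a further subsequence, $(g_n,\X)$ converges in law to some $(g,\X)$. Every $X_t$ is a limit in probability of coordinates in $I_0$, so all finite-dimensional distributions of $g_n\X$, at arbitrary indices in $I$, converge to those of $g\X$. This shows that $Z$ is compact and contained in $\mathcal{C}$. It also shows that $\gamma_n\mu\to\nu$ implies $\gamma\gamma_n\mu\to\gamma\nu$. Since $\Gamma\mu$ is dense in $Z$, each $\gamma$ maps $Z$ continuously into itself.

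{\em Step 2: $Z$ carries a $\Gamma$-invariant probability measure.}
This step is a form of Ibarluc\'ia's theorem that strongly uniformly continuous functions on $\Gamma$ are weakly almost periodic \cite{Ibarlucia}. We give a direct proof. Let $\rho$ metrize $Z$ and put
\[D(\nu,\nu'):=\sup_{\gamma\in\Gamma}\rho(\gamma\nu,\gamma\nu').\]
This is an invariant, lower semicontinuous metric with $D\geq\rho$. If $\nu_n\to\nu$ in $Z$ and $W(\nu_n,\nu_n')\to0$, then $\nu_n'\to\nu$, because the action of $G$ is continuous. By compactness, $\rho$ is uniformly small on $Z$ wherever $W$ is small. As $W$ is invariant, Lemma \ref{lemma:continuity} gives $D(\gamma\nu,\nu)\to0$ as $\gamma\to1$, for each $\nu\in Z$.

Let $Z_0\subseteq Z$ be a minimal nonempty closed invariant set, and fix $\varepsilon>0$. By Baire's theorem there are a nonempty open $O\subseteq Z_0$ and a symmetric neighborhood $U$ of $1$ such that $D(u\nu,\nu)\leq\varepsilon$ for all $u\in U$ and $\nu\in O$. Write $\Gamma=UFU$ with $F$ finite, and fix $\nu_0\in O$. If $\nu=ufu'\nu_0$ lies in $O$, where $u,u'\in U$ and $f\in F$, then
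\[D(\nu,f\nu_0)\leq D(\nu,u^{-1}\nu)+D(u'\nu_0,\nu_0)\leq2\varepsilon.\]
Since $\Gamma\nu_0$ is dense in $Z_0$, finitely many closed sets of $D$-diameter at most $4\varepsilon$ cover $O$. One of them has interior, and by minimality the translates of this interior cover $Z_0$. As $\varepsilon$ was arbitrary, $D$ induces the topology of $Z_0$. So $\Gamma$ acts on $Z_0$ through its compact isometry group, and Haar measure gives an invariant probability measure $\pi$.

Finally, $\bar\nu:=\int\nu\,\pi(d\nu)$ agrees with $\mu$ on $G$-invariant Borel sets, so it is the law of some $g\X$. By continuity in probability and dominated convergence, its finite-dimensional distributions on all of $I$ are the $\pi$-mixtures of those of $\nu$. Hence $\bar\nu$ is $\Gamma$-invariant.
\end{proof}

\begin{prop}\label{prop:cli}
If $G$ is cli, then $\X$ is tight modulo $G$.
\end{prop}

\begin{proof}
Let $(\alpha_n)$ be left-Cauchy. By Lemma \ref{lemma:continuity} we may pass to a subsequence with
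\[W(\alpha_n\mu,\alpha_{n+1}\mu)=W(\mu,\alpha_n^{-1}\alpha_{n+1}\mu)<2^{-n}.\]
Choose $g_1$ with $g_1\X\sim\alpha_1\mu$, and inductively $g_{n+1}=h_ng_n$ with $g_{n+1}\X\sim\alpha_{n+1}\mu$ and $\Eb|h_n|<2^{-n}$. Then $d(g_{n+1}^{-1},g_n^{-1})=|h_n|$ is almost surely summable. So $g_n^{-1}$, and with it $g_n$, converges almost surely in $G$.
\end{proof}

\subsection{Marked vertices}\label{section:marks}

In this subsection and the next, $G$ is a closed subgroup of $\Sym(V)$ for a countably infinite set $V$ of {\em vertices}, and $G_C$ is the pointwise stabilizer of a finite $C\subseteq V$. The preceding proof now gives only that $g_n^{-1}$ converges to an injection of $V$. The vertices missed by this injection play the part of blips. To control them we follow finitely many vertices at a time.

A {\em mark} of length $k\geq0$ is a random element $w$ of $(V\cup\{*\})^k$, defined jointly with $\X$. Here $*$ is a placeholder fixed by $G$. A mark {\em extends} $w$ if it has $w$ as an initial segment, and $v\in w$ means that $v$ is an entry of $w$. The {\em type} $[w]$ is the law of $(\X,w)$ restricted to the $G$-invariant Borel sets. For types of the same length, put $\|\lambda-\lambda'\|:=\sup_A|\lambda(A)-\lambda'(A)|$. We call $[w]$ the {\em initial part} of $[w,z]$.

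\begin{lemma}\label{lemma:transfer}
\leavevmode
\begin{itemize}
\item[(i)] If $[w]=[w']$ and $z'$ is a mark, then there is a mark $z$ with $[w,z]=[w',z']$ and $z=z'$ on the event $\{w=w'\}$.
\item[(ii)] For a mark $w$ and a type $\lambda$ of the same length, there is a mark $w'$ of type $\lambda$ with $\Pb(w\neq w')=\|[w]-\lambda\|$.
\item[(iii)] If the initial part of a type $\lambda$ is within $\varepsilon$ of a type $\lambda_0$, then $\lambda$ is within $\varepsilon$ of a type with initial part $\lambda_0$.
\item[(iv)] The types of a given length form a complete metric space.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Conditionally on $\{w\neq w'\}$, the laws of $(\X,w)$ and $(\X,w')$ still agree on invariant sets. By Lemma \ref{lemma:coupling}, on this event we can write $(\X,w)=g(\tilde\X,\tilde w)$, where $(\tilde\X,\tilde w,\tilde z)$ has the conditional law of $(\X,w',z')$. Put $z:=g\tilde z$ there.

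(ii) Let $f$ be an invariant density of $\lambda\wedge[w]$ with respect to $[w]$, and put $w':=w$ with conditional probability $f(\X,w)$. The remaining event has probability $\|[w]-\lambda\|$. The law of $\X$ restricted to that event agrees on invariant sets with the first marginal of $\lambda-\lambda\wedge[w]$. Complete $w'$ by Lemma \ref{lemma:coupling}, as in (i).

Part (iii) follows by applying (ii) to the initial segment. Part (iv) follows from (ii) and the Borel--Cantelli lemma.
\end{proof}

Let $\gamma[w]$ be the law of $(\gamma\X,w)$ on invariant sets. It is a type, because $\gamma\X=g\X'$ for a copy $\X'$ of $\X$, and $(\gamma\X,w)$ lies in the orbit of $(\X',g^{-1}w)$. By Lemma \ref{lemma:coupling} it depends only on $[w]$. This action of $\Gamma$ commutes with passing to subtuples and preserves the probability of each $G$-invariant condition on the mark alone. By Lemma \ref{lemma:transfer}(ii) it is isometric. Moreover $\gamma[w]\to[w]$ as $\gamma\to1$. This follows from Lemma \ref{lemma:continuity}, since a random $g$ with $\Eb|g|$ small fixes a tuple of given law with probability close to $1$.

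Every left-Cauchy sequence $\alpha=(\alpha_n)$ therefore defines a distance preserving map on types,
\[\alpha\lambda:=\lim_{n\to\infty}\alpha_n\lambda.\]
A type in its range, and any mark of such a type, is called {\em $\alpha$-based}.

For a $G$-invariant set $Q$ of pairs of tuples, put
\[\psi_Q(\lambda,\lambda'):=\sup\{\Pb((m,m')\in Q):\ [m]=\lambda,\ [m']=\lambda'\}.\]
By Lemma \ref{lemma:transfer}, either one of the two marks may be prescribed in advance, and $\psi_Q$ is $1$-Lipschitz in each argument. It is unchanged when the same $\gamma$, and hence the same $\alpha$, is applied to both arguments.

\begin{defn}\label{defn:closure}
For a finite tuple $\bar b$ of vertices and $a\in V$, write $a\in\cl(\bar b)$ if the following holds. For every left-Cauchy $\alpha$, every $\alpha$-based mark $w$, every list $j$ of positions in $w$, every mark $v$ of length one and every $\varepsilon>0$, there is an $\alpha$-based extension $w'$ of $w$ with
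\[\Pb\big((w_j,v)\in G(\bar b,a),\ v\notin w'\big)<\varepsilon.\]
Here $w_j$ is the subtuple at the positions $j$, with repetitions allowed, and $G(\bar b,a)$ is the orbit of $(\bar b,a)$.
\end{defn}

The set $\cl(\bar b)$ depends only on the set of entries of $\bar b$. Directly from the definition, for finite $B\subseteq B'\subseteq V$ and $g\in G$,
\begin{equation}\label{eq:basic}
B\subseteq\cl(B)\subseteq\cl(B')\quad\text{and}\quad\cl(gB)=g\cl(B).
\end{equation}
For a mark $w$, let $\cl(w)$ be the closure of its entries in $V$. The event $\{v\in\cl(w)\}$ is a countable union of events $\{(w_j,v)\in G(\bar b,a)\}$ with $a\in\cl(\bar b)$. By treating finitely many of them in turn, we see that for all $v$ and $\varepsilon$, every $\alpha$-based $w$ has an $\alpha$-based extension $w'$ with
\begin{equation}\label{eq:capture}
\Pb(v\in\cl(w),\ v\notin w')<\varepsilon.
\end{equation}
Writing $Ba$ for $B\cup\{a\}$, we also have
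\begin{equation}\label{eq:transitive}
a\in\cl(B)\ \text{ and }\ c\in\cl(Ba)\quad\text{imply}\quad c\in\cl(B).
\end{equation}
Indeed, whenever $(w_j,v)\in G(\bar b,c)$, choose $v'$ with $(w_j,v',v)\in G(\bar b,a,c)$, and apply \eqref{eq:capture} first to $v'$ and then to $v$.

The next proposition is the main step. Its conclusion is a version of Allison's disjointifying property \cite{Allison}.

\begin{prop}\label{prop:free}
Let $A,C\subseteq V$ be finite and $a\notin\cl(C)$. Then there is $h\in G_C$ with $a\notin\cl(hA)$ and $ha\notin\cl(A)$.
\end{prop}

\begin{proof}
We may assume $a\in A$. Suppose that for every $h\in G_C$ we have $a\in\cl(hA)$ or $ha\in\cl(A)$. We show that $a\in\cl(C)$. Let $\bar c$ list $C$, and let $\bar a$ list $A$ starting with $a$.

Fix $\alpha$, an $\alpha$-based mark $w^0$, positions $j$ and a mark $v$ of length one. Put $\Omega_0:=\{(w^0_j,v)\in G(\bar c,a)\}$ and
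\[p:=\inf\{\Pb(\Omega_0,\ v\notin\cl(w)):\ w\text{ is an $\alpha$-based extension of }w^0\}.\]
By \eqref{eq:capture} it suffices to prove $p=0$. Suppose that $p>0$ and put $\kappa:=p^4/20$. Choose such an extension $w$ for which $R:=\Omega_0\cap\{v\notin\cl(w)\}$ has probability less than $p+\kappa$.

Call a pair of tuples $(w',z')$ {\em active} if $(w'_j,z')\in G(\bar c,\bar a)$. Our supposition and \eqref{eq:basic} give
\begin{equation}\label{eq:comparable}
(w',z')\text{ and }(w',z'')\text{ active}\quad\Longrightarrow\quad z'_1\in\cl(z'')\ \text{ or }\ z''_1\in\cl(z').
\end{equation}
Choose a mark $z$ such that $(w,z)$ is active with $z_1=v$ on $R$, and $z=(*,\ldots,*)$ off $R$. Put $x:=[w,z]$. Write $\psi:=\psi_Q$, where $Q$ consists of all $((w',z'),(w'',z''))$ such that $w'=w''$, $(w',z')$ is active and $z'_1\in\cl(z'')$.

{\em Step 1: if $y$ is $\alpha$-based, of the same length as $x$, and has initial part $[w]$, then $\psi(x,y)\leq\kappa$.}
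Otherwise some $(w',z')$ of type $y$ satisfies $((w,z),(w',z'))\in Q$ with probability greater than $\kappa$. By Lemma \ref{lemma:transfer}(i) there is $z''$ with $[w,z'']=y$ and $z''=z'$ on $\{w=w'\}$. Then $(w,z'')$ is an $\alpha$-based extension of $w^0$, and
\[\Pb(\Omega_0,\ v\notin\cl(w,z''))<\Pb(R)-\kappa<p.\]
This contradicts the definition of $p$.

{\em Step 2: a sequence of $\alpha$-based copies of $x$.}
Write $[w]=\alpha\lambda_0$, so that $\alpha_n^{-1}[w]\to\lambda_0$. By Lemma \ref{lemma:transfer}(iii) there are types $x_n$ with initial part $\lambda_0$ and $\|x_n-\alpha_n^{-1}x\|\to0$. Put $y_n:=\alpha x_n$. Each $y_n$ is $\alpha$-based with initial part $[w]$. The distance from $y_n$ to $\Gamma x$ tends to $0$, and the probability of being active under $y_n$ tends to $\Pb(R)\geq p$. We have $\psi(y_k,y_i)=\psi(x_k,x_i)=\psi(\alpha_kx_k,\alpha_kx_i)$, and likewise with the arguments exchanged. Hence for each $i$,
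\begin{equation}\label{eq:limits}
\lim_{k\to\infty}\psi(y_k,y_i)=\psi(x,y_i)\quad\text{and}\quad\lim_{k\to\infty}\psi(y_i,y_k)=\psi(y_i,x).
\end{equation}

Realize all the $y_n$ by extensions of the same mark $w$, and let $R_n$ be the event that the $n$th is active. By \eqref{eq:comparable},
\[\psi(y_k,y_i)+\psi(y_i,y_k)\geq\Pb(R_i\cap R_k).\]
Pass to a subsequence along which the indicators of $R_n$ converge weakly in $L^2$, say to $r$. As $k\to\infty$ and then $i\to\infty$, the right side tends to $\Eb r^2\geq p^2$. By \eqref{eq:limits} and Step 1, $\psi(y_i,x)\geq p^2/2$ for all large $i$.

{\em Step 3: one mark meets all the copies.}
Choose $\gamma_n$ with $\|y_n-\gamma_nx\|\to0$. By Lemma \ref{lemma:factor}, pass to a subsequence with $\gamma_n=\delta_n^{-1}\beta_n$, where $\delta=(\delta_n)$ and $\beta=(\beta_n)$ are left-Cauchy. Then $\delta_ny_n\to\beta x$ and $\delta_nx\to\delta x$, so $\psi(\beta x,\delta x)\geq p^2/2$.

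For a tuple $m$, let $m^\circ$ be its initial segment of the same length as $w$. Let $Q'$ consist of all $((w',z'),m)$ such that $w'=m^\circ$, $(w',z')$ is active and $z'_1\in m$. A mark of type $\delta x$ is $\delta$-based. Applying \eqref{eq:capture} with $\delta$ in place of $\alpha$, we obtain a type $\lambda$ with $\psi_{Q'}(\beta x,\delta\lambda)>p^2/3$. Therefore
\[\psi_{Q'}(y_n,\lambda)=\psi_{Q'}(\delta_ny_n,\delta_n\lambda)>p^2/3\]
for all large $n$. Fix a mark $m$ of type $\lambda$. For these $n$ there are marks $(w^n,z^n)$ of type $y_n$ such that
\[E_n:=\{w^n=m^\circ,\ (w^n,z^n)\text{ is active},\ z^n_1\in m\}\]
has probability greater than $p^2/3$. We take them conditionally independent given $(\X,m)$.

{\em Step 4: exchanging the two limits.}
On $E_n$, let $L_n$ be the first position of $z^n_1$ in $m$. For each position $l$ of $m$, put
\begin{align*}
f_n(l)&:=\Pb(E_n,\ L_n=l\mid\X,m),\\
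e_n(l)&:=\Pb(w^n=m^\circ,\ m_l\in\cl(z^n)\mid\X,m).
\end{align*}
Let $s_n:=\sum_lf_n(l)$ and $\langle f,e\rangle:=\Eb\sum_lf(l)e(l)$. For $i\neq k$, conditional independence gives
\[\langle f_k,e_i\rangle=\Pb(E_k,\ w^i=m^\circ,\ z^k_1\in\cl(z^i))\leq\psi(y_k,y_i),\]
while \eqref{eq:comparable} gives
\[\langle f_k,e_i\rangle+\langle f_i,e_k\rangle\geq\Pb(E_i\cap E_k)=\Eb s_is_k.\]
Since $m$ has a fixed finite length, we may assume that $f_n,e_n,s_n$ converge weakly in $L^2$ to $f,e,s$. Letting $k\to\infty$ and then $i\to\infty$, we find $2\langle f,e\rangle\geq\Eb s^2\geq p^4/9$. On the other hand, \eqref{eq:limits} and Step 1 give $\langle f,e_i\rangle\leq\psi(x,y_i)\leq\kappa$ for every $i$. Thus $p^4/18\leq p^4/20$, a contradiction.
\end{proof}

\begin{prop}\label{prop:trivial}
If $\cl(\emptyset)=V$, then $\X$ is tight modulo $G$.
\end{prop}

\begin{proof}
Fix a left-Cauchy $\alpha$ and list $V$ as $v_1,v_2,\ldots$. Starting from empty marks, we build marks $u^k$ and $w^k$, each extending its predecessor, such that $[w^k]=\alpha[u^k]$. We require that $u^k$ contain $v_1,\ldots,v_k$, and that $w^k$ contain them with probability greater than $1-2^{-k}$.

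Append $v_k$ to $u^{k-1}$ to get $u$, and use Lemma \ref{lemma:transfer}(i) to extend $w^{k-1}$ to a mark of type $\alpha[u]$. By \eqref{eq:capture}, this mark has an $\alpha$-based extension $w^k$ containing $v_1,\ldots,v_k$ with the required probability. Write $[w^k]=\alpha\lambda$. Since $\alpha$ is injective, $\lambda$ has initial part $[u]$, and we extend $u$ to a mark $u^k$ of type $\lambda$.

Choose $n_1<n_2<\cdots$ with $\|\alpha_{n_k}[u^k]-[w^k]\|<2^{-k}$. By Lemmas \ref{lemma:transfer}(ii) and \ref{lemma:coupling}, there are random $g_k\in G$ and $\tilde u^k$ with
\[(g_k\X,\tilde u^k)\eqd(\alpha_{n_k}\X,u^k)\quad\text{and}\quad\Pb(g_kw^k\neq\tilde u^k)<2^{-k}.\]
Let $i\leq l\leq k$. Outside an event of probability $2^{1-l}$, the vertex $g_k^{-1}v_i$ lies in $w^l$, and $g_kv_i$ lies in an initial segment of $\tilde u^k$ that is distributed as $u^l$. So for each $v\in V$ the sequences $(g_kv)_k$ and $(g_k^{-1}v)_k$ are tight. For any finite sets $D_v$, the set $\{g\in G:gv,g^{-1}v\in D_v\text{ for all }v\}$ is compact. Hence $(g_k)$ is tight.
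\end{proof}

\subsection{Blip systems}

\begin{defn}
A {\em blip system} for $G$ is a sequence of disjoint nonempty sets $B_1,B_2,\ldots\subseteq V$ such that for each $\sigma\in S_\infty$ some $g\in G$ satisfies $gB_i=B_{\sigma(i)}$ for all $i$.
\end{defn}

The construction below follows the generic coloring method of Hjorth \cite{Hjorth} and Baldwin, Friedman, Koerwien and Laskowski \cite{BFKL}, which Allison \cite[Theorem 3.12]{Allison} extended to closure operators. We include a proof in the form we need.

\begin{prop}\label{prop:blips}
If $\cl(\emptyset)\neq V$, then $G$ has a blip system.
\end{prop}

\begin{proof}
We first show that if $a,b\notin\cl(C)$, then some $h\in G_C$ satisfies
\begin{equation}\label{eq:mutual}
ha\notin\cl(Cb)\quad\text{and}\quad b\notin\cl(C\cup\{ha\}).
\end{equation}
By Proposition \ref{prop:free} we may move $a$ by $G_C$ so that $a\notin\cl(Cb)$. We are done unless $b\in\cl(Ca)$. In that case the same proposition gives $b'\in G_Cb$ with $b'\notin\cl(Cb)$ and $b\notin\cl(Cb')$. Applying it once more, we move $b'$ by $G_{Cb}$ so that also $b'\notin\cl(Cab)$. If $a\in\cl(Cb')$, then \eqref{eq:transitive} would give $b\in\cl(Cb')$. Hence $a\notin\cl(Cb')$ and $b'\notin\cl(Ca)$, and any $h\in G_C$ with $hb'=b$ satisfies \eqref{eq:mutual}.

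A {\em pattern} is a map $p$ from a finite set $D_p\subseteq V$ to the colors $0,1,2,\ldots$. The group acts by $(gp)(gv):=p(v)$. Write $p\to q$ if $q=p$, or if $q$ extends $p$ by one vertex that has color $0$ or lies outside $\cl(D_p)$. Let $\leq$ be the transitive closure of $\to$.

If $p\to q$ and $p\to r$, then there is $h\in G_{D_p}$ such that $s:=hq\cup r$ is a pattern with $hq\to s$ and $r\to s$. Indeed, take $h=1$ if no new vertex has positive color, use Proposition \ref{prop:free} if exactly one has, and use \eqref{eq:mutual} if both have. By induction on the length of a chain from $p$ to $r$, whenever $p\to q$ and $p\leq r$ there are $h\in G_{D_p}$ and $s$ with $hq\leq s$ and $r\to s$. A second induction, on a chain from $p$ to $q$, gives
\begin{equation}\label{eq:amalgam}
p\leq q,\ p\leq r\quad\Longrightarrow\quad hq\leq s,\ r\leq s\ \text{ for some $s$ and some }h\in G_{D_p}.
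\end{equation}

There are only countably many patterns. Using \eqref{eq:amalgam}, and adding missing vertices with color $0$, we build a chain $\emptyset=p_0\leq p_1\leq\cdots$ whose union is a coloring $\chi$ of all of $V$ and which has the following extension property. Call $p$ {\em strong} if $p\leq p_n$ for some $n$. Whenever $p$ is strong and $p\leq q$, the pattern $hq$ is strong for some $h\in G_{D_p}$. Since $\cl(\emptyset)\neq V$, each set $B_i:=\chi^{-1}(i)$ with $i\geq1$ is nonempty.

Let $\sigma$ permute the positive colors and fix $0$. Recoloring by $\sigma$ preserves $\leq$ and commutes with $G$. Suppose that $p$ and $\sigma\circ gp$ are both strong, as they are for $p=\emptyset$. For large $n$ we have $\sigma\circ gp\leq\sigma\circ gp_n$. By the extension property, some $g'\in G$ agrees with $g$ on $D_p$ and makes $\sigma\circ g'p_n$ strong. The same argument applies with $g^{-1}$ and $\sigma^{-1}$. Alternating the two produces a permutation $g$ of $V$ that is a pointwise limit of elements of $G$ and satisfies $\chi(gv)=\sigma(\chi(v))$. As $G$ is closed, $g\in G$.
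\end{proof}

\subsection{Representation theorem}\label{section:theorem}

We can now state and prove the main results.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a Roelcke precompact Polish group. Suppose that $G$ is
\begin{itemize}
\item[(a)] a cli Polish group, or
\item[(b)] a closed subgroup of $\Sym(V)$, with $V$ countably infinite, that does not involve $S_\infty$.
\end{itemize}
Then every process $\X$ that is continuous in probability and $\Gamma$-invariant modulo $G$ lifts. That is, $g\X$ is $\Gamma$-invariant for some random $g\in G$.
\end{thm}

\begin{proof}
Case (a) follows from Propositions \ref{prop:cli} and \ref{prop:criterion}. In case (b), suppose that $(B_i)$ is a blip system. The elements of $G$ that permute the sets $B_i$ form a closed subgroup, and the induced permutation of indices is a continuous homomorphism onto $S_\infty$. So $G$ has no blip system. By Proposition \ref{prop:blips}, $\cl(\emptyset)=V$, and Propositions \ref{prop:trivial} and \ref{prop:criterion} show that $\X$ lifts.
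\end{proof}

\begin{thm}\label{thm:sharp}
If a Polish group $G$ involves $S_\infty$, then some nonrandom sequence in a Polish $G$-space is exchangeable modulo $G$ and does not lift. For a closed subgroup $G$ of $\Sym(V)$, with $V$ countably infinite, the following are equivalent.
\begin{itemize}
\item[(i)] For every Roelcke precompact Polish $\Gamma$, every process that is $\Gamma$-invariant modulo $G$ lifts.
\item[(ii)] Every random sequence of subsets of $V$ that is exchangeable modulo $G$ lifts.
\item[(iii)] $G$ has no blip system.
\item[(iv)] $G$ does not involve $S_\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Let $K\leq G$ be closed and let $\pi:K\to S_\infty$ be a continuous surjective homomorphism. Put $K_1:=\{k\in K:\pi(k)1=1\}$ and $S:=G/K_1$. Choose $k_i\in K$ with $\pi(k_i)1=i$, and put $x_i:=k_iK_1$. These points are distinct, and $kx_i=x_{\pi(k)i}$ for $k\in K$. So $(x_i)$ is exchangeable modulo $G$.

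If $(gx_i)$ were exchangeable for a random $g$, it would be conditionally i.i.d.\ given a random measure $\nu$. All of its terms have the same image in $G/K$, so $\nu$ would be carried by one fiber of $S\to G/K$. The fibers are countable, which forces repeated terms. This is impossible, and the first assertion follows.

The implication (i)$\Rightarrow$(ii) is immediate. A blip system is exchangeable modulo $G$, and it does not lift: in an exchangeable sequence of disjoint subsets of $V$, each vertex lies in the first set with probability $0$. This gives (ii)$\Rightarrow$(iii). Propositions \ref{prop:blips}, \ref{prop:trivial} and \ref{prop:criterion} give (iii)$\Rightarrow$(i). Finally, (i)$\Leftrightarrow$(iv) follows from the first assertion and Theorem \ref{thm:main}.
\end{proof}

\subsection{Special cases}

For the groups in Theorem \ref{thm:main}, any representation of $\Gamma$-invariant processes becomes a representation modulo $G$. We record the two most familiar ones. Write $\mathcal{P}(S)$ for the space of Borel probability measures on $S$.

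\begin{cor}\label{cor:definetti}
Let $G$ satisfy (a) or (b) of Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] If $\X=(X_1,X_2,\ldots)$ is exchangeable modulo $G$, then there is a probability measure $\phi$ on $\mathcal{P}(S)$ such that
\begin{equation}\label{eq:definetti}
\Pb(\X\in A)=\int_{\mathcal{P}(S)}\nu^{\infty}(A)\,\phi(d\nu)
\end{equation}
for every $G$-invariant Borel $A\subseteq S^{\Nb}$. The measure $\phi$ is unique on the $G$-invariant Borel subsets of $\mathcal{P}(S)$. The empirical measures of $\X$ converge weakly almost surely, and the law of their limit is one choice of $\phi$.
\item[(ii)] If an array $\X=(X_{ij})_{i\neq j}$ is invariant modulo $G$ under all simultaneous permutations of its two indices, then
\[\X\eqG\big(f(\xi_\emptyset,\xi_i,\xi_j,\xi_{\{i,j\}})\big)_{i\neq j}\]
for a Borel $f:[0,1]^4\to S$ and i.i.d.\ Uniform$[0,1]$ variables $\xi$.
\end{itemize}
\end{cor}

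\begin{proof}
Both representations follow by applying the de Finetti and Aldous--Hoover theorems \cite{Kallenberg} to a lift. The limit $L$ of the empirical measures is a $G$-equivariant Borel map, defined on an invariant Borel set that has $\nu^\infty$-measure $1$ for every $\nu$. So \eqref{eq:definetti} implies that $L(\X)$ exists almost surely and that $\phi(B)=\Pb(L(\X)\in B)$ for invariant Borel $B$. The integrand in \eqref{eq:definetti} is a $G$-invariant function of $\nu$, so the law of $L(\X)$ may replace $\phi$.
\end{proof}

With $G=\Zb$, this settles the first example of Section \ref{section:introduction}. The automorphism group of a connected locally finite graph is locally compact, so the corollary also applies to arbitrary relations, finite or infinite, sampled on such a graph. Case (b) goes beyond case (a): the automorphism group of Knight's model is not cli and does not involve $S_\infty$ (see \cite{Allison}). Taking $I=\mathbb{Q}$ or a separable Hilbert space in Theorem \ref{thm:main} gives the corresponding results for contractable and rotatable processes.

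\begin{example}
The theorem combines with the uniform labeling used in \cite{CD}. Let $A_i$ be a finite relational structure on $V$ with a covariate $Y_i\in S$. Suppose that $(A_i,Y_i)_{i\geq1}$ is exchangeable modulo $\Sym(V)\times G$, where $G$ is as in Theorem \ref{thm:main} and acts on the covariates. Replace the vertices by independent uniform labels $\xi=(\xi_v)_{v\in V}$. By Lemma \ref{lemma:coupling}, the sequence $(\xi A_i,Y_i)$ is exchangeable modulo $G$. Hence $(\xi A_i,gY_i)$ is conditionally i.i.d.\ for some random $g$. The unknown transformation of the covariates thus requires no correction beyond the blips of Crane and Dempsey.
\end{example}

\begin{example}
Roelcke precompactness cannot be omitted. A two-sided simple random walk is stationary modulo translation of its values, and it does not lift because $X_n-X_0$ is not tight. It also matters that Definition \ref{defn:invariant}, like the definition in \cite{CD}, uses all permutations. Let $G$ be the countable discrete group of finitely supported permutations of $S=\Nb$. The sequence $X_i=i$ is invariant modulo $G$ under finitely supported reorderings, and it does not lift.
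\end{example}

\section{Concluding}

The representation theorems of \cite{Kingman,Gnedin,DS,CD} each treat one group and describe the correction that it requires. Theorem \ref{thm:sharp} identifies, among closed permutation groups, exactly when a correction can be needed. If any random structure fails to lift, then so does a nonrandom sequence of disjoint sets. For statistical modeling, Corollary \ref{cor:definetti} shows that under (a) or (b) nothing is lost by modeling unaligned data as a conditionally i.i.d.\ sample followed by one unknown transformation, which may depend on the sample.

The closest general results we know are those of Nessonov \cite{Nessonov} and Tsankov \cite{Tsankov}. They show that a nonsingular action of $S_\infty$, and more generally of a non-Archimedean Roelcke precompact group, preserves an equivalent $\sigma$-finite measure. When $G$ is countable, summing weighted translates of the law of $\X$ produces a nonsingular action, so for such $\Gamma$ that case is near to their work. For general $G$ we have no such measure class, and Proposition \ref{prop:criterion} takes its place. Allison \cite{Allison} found that involving $S_\infty$ is a dividing line for Borel reducibility. Definition \ref{defn:closure} and Proposition \ref{prop:free} connect that line to exchangeability.

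One case remains open. For a Polish group that is neither cli nor isomorphic to a closed subgroup of $S_\infty$, Proposition \ref{prop:criterion} and the first assertion of Theorem \ref{thm:sharp} still hold. We do not know whether such a group can fail de Finetti's theorem without involving $S_\infty$.

\end{document}
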